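# A short proof of the determinant formulae for hermitian matrices in an external field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Zinn-Justin's determinant formulae for the eigenvalue correlations of the measure $\exp(-N\operatorname{tr}V(M)+N\operatorname{tr}MA)\,dM$ on $N\times N$ hermitian matrices. The potential $V$ is any real continuous function with $V(\lambda)/|\lambda|\to+\infty$. The hermitian source $A$ is first taken with distinct eigenvalues, and a limit gives the general case. The proof uses no integral over the unitary group, no formula for the joint density of the eigenvalues, and no induction. Integration over a single row and column shows that a certain alternating $N$-linear form vanishes on $N$ hyperplanes, and this determines the form.

## 1. Introduction.

A Hamiltonian with a deterministic part and a disordered part is often modelled by a random matrix coupled to a fixed one. Without time-reversal symmetry, the usual model is the probability measure

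$$Z^{-1}\exp\big(-N\operatorname{tr}V(M)+N\operatorname{tr}MA\big)\,d^{N^2}M \tag{1.1}$$

on hermitian $N\times N$ matrices. After a change of basis, $A=\operatorname{diag}(a_0,\dots,a_{N-1})$ with $a_l$ real. Throughout, $V$ is real and continuous, and $V(\lambda)/|\lambda|\to+\infty$ as $|\lambda|\to\infty$. This covers every real polynomial for which $Z$ is finite.

Let $\lambda_0\le\dots\le\lambda_{N-1}$ be the eigenvalues of $M$, and write $\langle\cdot\rangle$ for averages. The correlation functions $R_n$ are defined by

$$\Big\langle\sum_{j_0,\dots,j_{n-1}\ \text{distinct}} f(\lambda_{j_0},\dots,\lambda_{j_{n-1}})\Big\rangle=\int f\,R_n\,d^nx \tag{1.2}$$

for all test functions $f$. The probability density of $n$ unordered eigenvalues is $\rho_n=(N-n)!\,R_n/N!$.

For $A=0$, all the $R_n$ are determinants built from one kernel [1]. Brézin and Hikami [2] extended this to a gaussian potential with a source, and Zinn-Justin [3] to a general potential. To state his result, let $P_k$ be the monic orthogonal polynomials of the weight $e^{-NV}$, with squared norms $h_k$, and put

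$$F_k(\lambda)=h_k^{-1/2}P_k(\lambda)\,e^{-NV(\lambda)/2},\qquad G_l(\lambda)=e^{Na_l\lambda-NV(\lambda)/2}.$$

Indices run from $0$ to $N-1$ unless otherwise stated.

*If the $a_l$ are distinct, the matrix $\big(\int G_lF_k\big)_{l,k}$ has an inverse $(\alpha_{kl})$, and for $1\le n\le N$*

$$R_n(x_0,\dots,x_{n-1})=\det\big(K(x_i,x_j)\big)_{i,j=0\ldots n-1},\qquad K(\lambda,\mu)=\sum_{k,l}F_k(\lambda)\,\alpha_{kl}\,G_l(\mu). \tag{1.3}$$

*Moreover, $K$ is a projector onto the span of $F_0,\dots,F_{N-1}$.*

The derivation in [3] changes variables to eigenvalues and eigenvectors, and integrates over the latter with the Harish-Chandra–Itzykson–Zuber (HCIZ) formula [4]. It then removes the eigenvalues one at a time. This last stage works for any biorthogonal ensemble [5], and the generating function of Tracy and Widom [6] reduces it to a few lines. The main difficulty therefore lies in the HCIZ formula. Its proofs use, among other tools, the heat equation, characters or symplectic localization (see [7]), or Segal–Bargmann spaces [8].

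The most elementary proofs, and the closest to ours, are recursions on the size of the matrix. Shatashvili [9] and Faraut [10] obtain the HCIZ formula in this way; see also [11]. Adler, van Moerbeke and Wang [12] and Kuijlaars [13] work with eigenvalue densities, adding one row and column at a time. In these interlacing arguments one computes the exact transition density between the spectra of consecutive minors, and carries a formula through all $N$ sizes.

Here we remove the recursion and the computations that go with it. Each of the $N$ rows of $M$ gives, separately, a condition under which a certain average is zero. Linear algebra turns these $N$ conditions into (1.3). We never need the law of a minor or the normalization of a transition density.

To our knowledge this argument is new, but its tools are not. The change of variables in section 2 is classical [12, 13, 14]. The shift of $A$ by one of its eigenvalues appears in recursive proofs [11], and our final step is that of [6]. All of these are proved below. Section 3 establishes (1.3) and extends it to coinciding $a_l$, and section 4 recovers the gaussian kernel.

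## 2. The case of a fixed minor.

Fix a hermitian matrix $B$ of size $N-1$ with simple eigenvalues $b_1<\dots<b_{N-1}$. With $b_0=-\infty$ and $b_N=+\infty$, they cut the real line into $N$ intervals $I_j=(b_j,b_{j+1})$. Consider

$$M=\begin{pmatrix}B&v\\ v^\dagger&t\end{pmatrix},\qquad t\in\mathbb R,\quad v\in\mathbb C^{N-1}.$$

We claim that the map from $(t,v)$ to the ordered eigenvalues of $M$ sends Lebesgue measure $dt\,dv$ to

$$c(B)\,\Delta(\lambda)\,d^N\lambda\quad\text{on } I_0\times\dots\times I_{N-1},\qquad \Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i). \tag{2.1}$$

The value of the positive constant $c(B)$ will play no role.

A unitary change of $v$ lets us take $B$ diagonal. The variables $r_j=|v_j|^2$ then carry a constant multiple of Lebesgue measure on $(0,\infty)^{N-1}$. The characteristic polynomials $p$ of $M$ and $q$ of $B$ satisfy

$$\frac{p(z)}{q(z)}=z-t-\sum_{j=1}^{N-1}\frac{r_j}{z-b_j}.$$

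By partial fractions, this is an affine bijection between $(t,r)\in\mathbb R^N$ and the real monic polynomials $p$ of degree $N$, with $r_j=-p(b_j)/q'(b_j)$. All the $r_j$ are positive exactly when the signs of $p$ alternate along $b_0,\dots,b_N$, that is, when $p$ has one root in each $I_j$. So the coefficients of $p$ carry a constant multiple of Lebesgue measure on that set.

It remains to pass from coefficients to roots. The columns of the Jacobian matrix are the coefficients of the polynomials $\partial p/\partial\lambda_j=-\prod_{i\ne j}(z-\lambda_i)$. Multiplying by the Vandermonde matrix evaluates them at the roots, which gives a diagonal matrix of determinant $\pm\Delta^2$. The Jacobian is therefore $\pm\Delta$, and (2.1) follows.

We need only one consequence. For integrable functions $g_0,\dots,g_{N-1}$, (2.1) gives

$$\int\frac{\det\big(g_k(\lambda_j)\big)}{\Delta(\lambda)}\,dt\,dv=c(B)\,\det\Big(\int_{I_j}g_k\Big)_{k,j}. \tag{2.2}$$

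*This vanishes if $\int_{\mathbb R}g_k=0$ for every $k$,* because the columns of the last matrix then add up to zero.

## 3. Determinant formulae in an external field.

Assume that the $a_l$ are distinct. Let $\mathcal T$ be the space of functions $\phi=fe^{-NV/2}$, where $f$ is the sum of a polynomial and a smooth function of compact support. Write $(\phi,G)=\int\phi\,G$. We study the alternating $N$-linear form on $\mathcal T$

$$\omega(\phi_0,\dots,\phi_{N-1})=\left\langle\frac{\det\big(\phi_k(\lambda_j)\big)}{\det\big(F_k(\lambda_j)\big)}\right\rangle. \tag{3.1}$$

The denominator is $C\,\Delta(\lambda)\prod_je^{-NV(\lambda_j)/2}$ for a constant $C\neq0$. By column operations, the ratio is $C^{-1}$ times the determinant of the divided differences $f_k[\lambda_0,\dots,\lambda_j]$. These grow at most polynomially, by the mean value theorem, so the average converges absolutely.

**Each row of $M$ gives a hyperplane on which $\omega$ vanishes.** Fix $l$, and let $B$ be the matrix $M$ with row and column $l$ deleted. Substituting (1.1) in (3.1), we get

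$$\omega(\phi_0,\dots,\phi_{N-1})=\frac1{CZ}\int e^{N\operatorname{tr}M(A-a_l)}\;\frac{\det\big(\phi_k(\lambda_j)G_l(\lambda_j)\big)_{k,j}}{\Delta(\lambda)}\;d^{N^2}M.$$

Row and column $l$ of $A-a_l$ are zero, so the exponential depends only on $B$. Almost every $B$ has simple spectrum. Integrating first over row and column $l$, and using (2.2) with $g_k=\phi_kG_l$, we find

$$(\phi_k,G_l)=0\ \text{ for all }k\quad\Longrightarrow\quad\omega(\phi_0,\dots,\phi_{N-1})=0. \tag{3.2}$$

**These hyperplanes determine $\omega$.** We use the standard divisibility argument of exterior algebra. Distinct exponentials are linearly independent, so there are $e_k\in\mathcal T$ with $(e_k,G_l)=\delta_{kl}$. Write

$$\phi_k=\psi_k+\sum_l(\phi_k,G_l)\,e_l,$$

so that each $\psi_k$ is orthogonal to all the $G_l$, and expand $\omega$ by multilinearity. If some $e_l$ is missing from the arguments of a term, then all its arguments are orthogonal to $G_l$, and the term vanishes by (3.2). In the remaining terms the $N$ arguments are a permutation of $e_0,\dots,e_{N-1}$. Hence

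$$\omega(\phi_0,\dots,\phi_{N-1})=\omega(e_0,\dots,e_{N-1})\,\det\big((\phi_k,G_l)\big).$$

For $\phi_k=F_k$ the left side is $1$. This proves that the inverse $\alpha$ exists, and that

$$\omega(\phi_0,\dots,\phi_{N-1})\,\det\big((F_k,G_l)\big)=\det\big((\phi_k,G_l)\big). \tag{3.3}$$

**The form $\omega$ generates the correlation functions.** Put $H_l=\sum_kF_k\alpha_{kl}$, so that

$$(H_m,G_l)=\delta_{lm},\qquad K(\lambda,\mu)=\sum_lH_l(\lambda)G_l(\mu). \tag{3.4}$$

Take $\phi_k=(1+u)F_k$, with $u$ smooth and compactly supported. Then (3.3) becomes

$$\Big\langle\prod_j\big(1+u(\lambda_j)\big)\Big\rangle=\det\Big(\delta_{lm}+\int u\,G_lH_m\Big)_{l,m}.$$

Compare the terms of degree $n$ in $u$. On the right they are the principal minors of order $n$ of the matrix $\big(\int uG_lH_m\big)$. After multiplication by $n!$, we obtain

$$\begin{aligned}
\int R_n\prod_iu(x_i)\,d^nx&=\sum_{l_0,\dots,l_{n-1}}\det\Big(\int u\,G_{l_i}H_{l_j}\Big)\\
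&=\int\sum_{l_0,\dots,l_{n-1}}\det\big(H_{l_j}(x_i)\big)\prod_jG_{l_j}(x_j)\,u(x_j)\,d^nx\\
&=\int\det\big(K(x_i,x_j)\big)\prod_iu(x_i)\,d^nx,
\end{aligned}$$

where $i,j=0,\dots,n-1$. The second line uses the integration variable $x_i$ in row $i$. The third moves $G_{l_j}(x_j)$ into column $j$ and sums over $l_j$.

Both $R_n$ and $\det K$ are symmetric in the $x_i$. By polarization, their integrals therefore agree against every product $u_0(x_0)\cdots u_{n-1}(x_{n-1})$ of test functions. Such products determine a finite signed measure, so (1.3) holds.

Finally, (3.4) shows that $K$ maps into the span of the $H_m$, which is the span of the $F_k$, and fixes each $H_m$. It is therefore a projector onto that span. This completes the proof. ∎

We add two complements.

*Null vectors.* By (3.4), $K\phi=0$ exactly when $\phi$ is orthogonal to all the $G_l$. For $k\ge N$, the moments of $P_ke^{-NV}$ of order less than $N$ vanish. Its first $N$ primitives, taken from $-\infty$, thus decay faster than any exponential at both ends. With $\partial=N^{-1}d/d\lambda$, set

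$$\Phi_k=e^{NV/2}\prod_l(\partial+a_l)\,\partial^{-N}\big[P_ke^{-NV}\big].$$

Since $e^{Na_l\lambda}(\partial+a_l)\chi=\partial(e^{Na_l\lambda}\chi)$, each $G_l\Phi_k$ is the derivative of a function vanishing at infinity. Hence $K\Phi_k=0$. These are the null vectors given in [3], where the factors $\partial-a_l$ should read $\partial+a_l$.

*Coinciding eigenvalues of $A$.* Replace $G_l$ by the divided difference of $a\mapsto e^{Na\lambda-NV(\lambda)/2}$ at $a_0,\dots,a_l$. For distinct $a_l$, this multiplies both sides of (3.3) by the same factor. By dominated convergence, both sides are now continuous in $(a_0,\dots,a_{N-1})\in\mathbb R^N$, so (3.3) holds for every $A$. The new $G_l$ form a basis of the span of the $N$ independent functions

$$\lambda^s\,e^{Na\lambda-NV(\lambda)/2},$$

where $a$ is an eigenvalue of $A$ and $s\geq0$ is an integer less than its multiplicity. The right side of (3.3) is thus nonzero for suitable $\phi_k$, and $\alpha$ still exists. The rest of the proof of (1.3), and of the projector property, is unchanged. For $A=0$ we recover the classical kernel $\sum_kF_k(\lambda)F_k(\mu)$.

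## 4. Example: the gaussian potential.

Let $V(\lambda)=\lambda^2/2$, with distinct $a_l$. By (3.4), we only have to find the basis of the span of the $F_k$ that is dual to the $G_l$.

Let $x$ and $y$ be independent centered real gaussian variables of variance $1/N$. The law of $x+iy$ is invariant under rotations, so $\mathbb E\,L(a+x+iy)=L(a)$ for every polynomial $L$. Take the Lagrange polynomials $L_l(a)=\prod_{m\ne l}(a-a_m)/(a_l-a_m)$, and set

$$H_l(\lambda)=\sqrt{\frac N{2\pi}}\;e^{-Na_l^2/2-N\lambda^2/4}\;\mathbb E\,L_l(\lambda+iy).$$

These functions lie in the span of the $F_k$. Completing the square gives $(H_l,G_m)=e^{N(a_m^2-a_l^2)/2}L_l(a_m)=\delta_{lm}$, so they are the required basis.

We write the expectation as an integral over $a=\lambda+iy$, and the sum over $l$ in (3.4) as a sum of residues. The result is

$$K(\lambda,\mu)=N\,e^{N(\lambda^2-\mu^2)/4}\int\frac{da}{2\pi i}\oint\frac{ds}{2\pi i}\,\prod_l\frac{a-a_l}{s-a_l}\;\frac{e^{N(a^2/2-a\lambda-s^2/2+s\mu)}}{a-s}. \tag{4.1}$$

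Here $s$ goes once counterclockwise around the $a_l$. The variable $a$ runs up a vertical line, which by Cauchy's theorem we may place to the right of that loop.

The double integral is the kernel of Brézin and Hikami [2], in the form given in [3]. The exponential prefactor cancels in the determinants (1.3). The factor $N$ appears because their $n$-point function is normalized as $R_n/N^n$.

## 5. Conclusion.

The determinant formulae follow from two facts. The eigenvalues of a minor cut the line into $N$ intervals, which makes the determinant (2.2) vanish on functions of integral zero. An alternating $N$-linear form that vanishes on $N$ independent hyperplanes is a constant times the determinant of the linear forms defining them.

In the usual order of reasoning, identity (3.3) is deduced from the joint density of the eigenvalues. Here the density comes last. For distinct $a_l$, the case $n=N$ of (1.3) reads

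$$\rho_N(\lambda)\ \propto\ \Delta(\lambda)\,\det\big(e^{Na_l\lambda_j}\big)\prod_je^{-NV(\lambda_j)}.$$

Divide this by the density of the unitarily invariant case $A=0$, also obtained in section 3. With $\Lambda=\operatorname{diag}(\lambda_j)$, it follows that the average of $e^{N\operatorname{tr}U\Lambda U^\dagger A}$ over $U\in U(N)$ equals $\det(e^{Na_l\lambda_j})/\Delta(\lambda)$ times a factor independent of $\Lambda$. Up to that normalization, the HCIZ formula is a by-product of the proof.

The complex nature of the entries is essential at one point: the variables $|v_j|^2$ of section 2 carry Lebesgue measure. This fails for real symmetric and quaternionic matrices, and the argument does not apply to them.
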